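# Optimal Transformation Inversion for Multiscale Energies via Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

How many evaluations of an energy are needed to invert an unknown data transformation? We answer this question on any fixed connected Lie group, for a bounded, compactly supported prior and a *multiscale* energy. Such an energy is a sum of $n$ independent random layers, where layer $k$ is smooth at scale $2^{-k}$ and has range of dependence $2^{-k}$. When the energy is the true negative log-likelihood, the cost of posterior sampling is governed by an explicit random variable $\Delta$, the *information barrier*. The least average total variation error achievable with $Q$ queries is $\mathbb P(\Delta>\log Q)$, up to an additive $\varepsilon$ and a factor $\mathrm{poly}(n/\varepsilon)$ in $Q$. The lower bound covers all adaptive algorithms. The upper bound is attained by a diffusion sampler that sees only values of the total energy. For scale-invariant energies it takes $\mathrm{poly}(n/\varepsilon)$ queries except at one critical signal strength, whereas restarted local search takes exponentially many. The same sampler attains the optimal exponent, which we compute, for Gaussian multiscale landscapes without signal at every fixed temperature.

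## 1 Introduction

An observation that has been rotated, shifted or warped can be restored by searching for a transformation that makes it likely under a data model. Kim et al. (2026) formulate this as sampling from a Boltzmann density on a Lie group. They identify the ruggedness of the energy as a main obstacle, and address it with a diffusion sampler, TIED, that smooths the landscape by Monte Carlo. Their experiments raise a basic question. When every energy evaluation is counted, how much can diffusion gain on a rugged landscape, and could another method gain more?

The usual theories do not settle this. Guarantees based on a score oracle leave out the cost of obtaining the score. Worst-case bounds for energy queries come from hidden narrow modes, against which no method does much better than exhaustive search.

We study energies that fluctuate at every scale from $1$ down to $2^{-n}$. In dimension $d$, a grid at the finest scale has about $2^{dn}$ points. Each finer scale creates new candidate transformations, and each supplies evidence that eliminates candidates. We show that the cost of sampling is determined by the largest population of candidates that is first created and later eliminated.

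Our **main contributions** are the following.

1. We prove a lower bound for all algorithms on well-specified multiscale energies, in terms of the information barrier (Theorem 3.1). The layers need not be Gaussian.
2. We introduce Ranked Energy Diffusion (RED) and bound its error for arbitrary energies (Proposition 4.1). On well-specified multiscale energies it matches the lower bound up to a factor polylogarithmic in the resolution, without knowing the laws of the layers (Theorem 4.2).
3. For Gaussian multiscale energies without signal, we determine the query exponent and show that RED attains it, including at low temperature (Theorem 4.3).

Constants depend on the group and its dimension. The results concern fine resolution in fixed dimension.

## 2 Background and Related Work

### 2.1 Inversion and canonicalization

Minimizing an energy over a group gives a canonicalizer for pretrained predictors (Kaba et al., 2023; Shumaylov et al., 2024). Kim et al. (2026) replace minimization by sampling, and Lindner et al. (2026) compare energies empirically. Smoothing an alignment objective and refining it from coarse to fine is an established idea; see Mobahi et al. (2012). Our question is how to sample the full posterior at optimal cost.

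### 2.2 Diffusion and particle sampling

Xu et al. (2026) prove polynomial convergence on compact manifolds given accurate scores, and Xun and Price (2026) prove lower bounds on score queries. TIED estimates scores from the energy, following Akhound-Sadegh et al. (2024). He and Zhang (2025) study worst-case energy-query complexity without log-concavity.

RED is a sequential Monte Carlo method (Del Moral, 2004). Its inverse-rank weights come from the $1/k$ ensemble of Hesselbo and Stinchcombe (1995), applied here to a smoothed energy at each noise level. Its analysis uses truncation in the spirit of Chatterjee and Diaconis (2018).

### 2.3 Search in hierarchical landscapes

The closest results concern trees. For the continuous random energy model, Addario-Berry and Maillard (2020) find the threshold for efficient optimization, and Ho (2023) finds the threshold for sampling in normalized relative entropy. Lee and Wu (2024) obtain total variation guarantees at high temperature. Ho and Maillard (2022) treat branching random walks, including a stretched-exponential lower bound at low temperature.

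The algorithms in these works can read partial sums at internal nodes. RED works on a continuum and reads only the total energy. We also obtain matching exponents throughout the hard regime, which to our knowledge those works do not.

One half of our lower bound adapts the list argument for sequential decoding (Jacobs and Berlekamp, 1967). We also use size-biasing (Lyons et al., 1995), transfer from a planted model (Achlioptas and Coja-Oghlan, 2008), and the concentration argument of Frieze (1990). The concave majorant in §4.3 is familiar from Bovier and Kurkova (2004).

## 3 The Cost of Transformation Inversion

### 3.1 Preliminaries

**Lie groups.** Let $G$ be a connected Lie group of dimension $d\ge1$. Give its Lie algebra $\mathfrak g$ an inner product, scaled so that $\exp$ is a diffeomorphism near the closed unit ball. Write $\rho$ for the left-invariant distance and $B(g,r)$ for closed balls. Set
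$$r_k=2^{-k},\qquad a=d\log2 .$$

**Prior and constants.** Fix $R,K\ge1$. Integrals and densities refer to right Haar measure $m$, normalized so that $D=B(e,R+2)$ has measure one. The prior is a known density $\pi\le K$ supported in $B(e,R)$.

Unless stated otherwise, constants $C,c>0$ depend only on $G$, its metric, $R$ and $K$. Throughout, $n\ge2$, $0<\varepsilon\le1/2$ and $\ell=\log(n/\varepsilon)$.

### 3.2 Problem statement

Suppose clean data $\mathbf x$ has density $e^{-E_{\mathbf x}}$ relative to a $G$-invariant probability law, such as white noise. We observe $\tilde{\mathbf x}=g^*\cdot\mathbf x$, with $g^*\sim\pi$ independent of $\mathbf x$. The energy on the group is $E(g)=E_{\mathbf x}(g^{-1}\cdot\tilde{\mathbf x})$.

Let $\mathbb P_0$ denote the law obtained when $\tilde{\mathbf x}$ is drawn from the invariant reference. Under the true law $\mathbb P$,
$$g^*\sim\pi,\qquad \mathbb P(\,\cdot\mid g^*)=e^{-E(g^*)}\,\mathbb P_0 . \tag{1}$$
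The posterior of $g^*$ is therefore
$$p=\pi e^{-E}/Z,\qquad Z=\int\pi e^{-E}.$$

We call $E=E_1+\dots+E_n$ **multiscale** if the layers $E_k$ are random $C^1$ functions satisfying the following under $\mathbb P_0$.

- **(A1) Independence.** The layers are independent. For all $g$, $\mathbb E_0e^{-E_k(g)}=1$, and $\mu_k=\mathbb E_0E_k(g)$ does not depend on $g$.
- **(A2) Locality.** If all points of one set are more than $r_k$ from all points of another, the values and gradients of $E_k$ on the two sets are independent.
- **(A3) Regularity.** For all $g$, the variable $V_k(g)=\sup_{B(g,8r_k)}(|E_k|+r_k|\nabla E_k|)$ satisfies $\mathbb E_0e^{4V_k(g)}\le K$.

We take (1) as the definition of the joint law of $g^*$ and the layers. Given $g^*$, the layers are independent, with laws tilted by $e^{-E_k(g^*)}$. Examples appear in §5.

A *$Q$-query algorithm*, with $Q\ge1$, adaptively chooses at most $Q$ points and then outputs $\hat g$. It may be randomized, may know the model, and receives the value and gradient of every layer at each query. Its **error** is
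$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat g\mid E_1,\dots,E_n),\,p\big).$$

### 3.3 The information barrier

For $0\le k\le n$, define
$$S_k=\sum_{j\le k}E_j,\qquad X_k(g)=ka+S_k(g),$$
and
$$\Delta(g)=\max_{0\le i\le k\le j\le n}\min\{X_k(g)-X_i(g),\;X_k(g)-X_j(g)\}. \tag{2}$$
When the argument is omitted, it is $g^*$.

The term $ka$ is the logarithm of the number of positions at resolution $r_k$, up to a constant. The term $-S_k(g^*)$ is the evidence for the true position in the first $k$ layers. Thus $X_k$ rises when candidates multiply and falls when they are eliminated. The barrier $\Delta$ measures the largest rise followed by an equally large fall.

**Theorem 3.1 (Lower bound).** *For a multiscale energy under $\mathbb P$, every $Q$-query algorithm has error at least*
$$\mathbb P(\Delta>\log Q+C\ell)-\varepsilon .$$
*The same lower bound holds for $\mathbb P(\rho(\hat g,g^*)>r_n)$.*

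The proof, in §A.2, treats the two sides of the peak separately. The rise makes the neighborhood of $g^*$ hard to find. The fall makes convincing substitutes elsewhere rare.

## 4 Ranked Energy Diffusion

### 4.1 Challenges in smoothing rugged energies

A noisy posterior is a local average of $e^{-E}$. For a multiscale energy, this average can be dominated by exponentially rare points. Gradients are also difficult to average, since they can have size $2^n$.

Local averages of $E$ itself are cheap, because its pointwise variance is $O(n)$. They do not give the noisy posterior, so we use them only to rank particles. Importance weights then correct for the preference given to well-ranked particles.

### 4.2 Diffusion sampling with ranks

Let $\kappa_k$ be the law of $\exp(r_k\zeta)$, with $\zeta$ uniform in the unit ball of $\mathfrak g$. Our forward process is a discrete variance-exploding diffusion with bounded steps:
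$$g_n\sim p,\qquad g_k=g_{k+1}\xi_k^{-1},\qquad \xi_k\sim\kappa_k\text{ independent}.$$
Smaller indices mean more noise. The density of $g_k$ is $p_k(g)=\mathbb E\,p(g\xi_k\cdots\xi_{n-1})$. Put $\tau=r_n^d$.

**Algorithm 1 (RED with $N$ particles and $M$ smoothing samples).**

1. Draw $y^1,\dots,y^N$ independently and uniformly from $D$, with weights $\omega^i=1/N$.
2. For $k=0,\dots,n-1$:
   - *Smooth.* Draw independent $w_{k,1},\dots,w_{k,M}\sim\kappa_k$, shared by all particles. Evaluate $h_k(g)=M^{-1}\sum_lE(gw_{k,l})$ at each particle.
   - *Rank.* Set $\hat F^i=\tau+\sum_j\omega^j\mathbf 1\{h_k(y^j)\le h_k(y^i)\}$ and $H=\sum_i\omega^i/\hat F^i$.
   - *Resample and move.* Create $N$ new particles independently. For each, choose parent $i$ with probability $\omega^i/(H\hat F^i)$, move to $y^i\xi$ with fresh $\xi\sim\kappa_k$, and assign weight $H\hat F^i/N$.
3. Return $y^i$ with probability proportional to $\omega^i\pi(y^i)e^{-E(y^i)}$. If all these numbers vanish, return $y^1$.

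RED uses $(nM+1)N$ values of $E$. On a compact group with uniform prior it is exactly equivariant in distribution, for every $N$ and $M$. Indeed, translating the energy and the initial particles on the left translates the entire run.

To analyze it, let $y_0$ be uniform on $D$ and set $y_{k+1}=y_k\xi_k$. We call this the *free chain*. With $E$ and the $h_k$ fixed, define
$$F_k(g)=\tau+\Pr\{h_k(y_k)\le h_k(g)\},\qquad 
\Lambda=\max\Big\{p_0(g_0),\ \max_{k<n}F_k(g_k)\,p_{k+1}(g_{k+1})\Big\}.$$
Thus $\Lambda$ is large when a point of high noisy density is outranked by a set of large volume.

**Proposition 4.1 (Arbitrary energies).** *Fix any measurable real energy with $0<Z<\infty$, and condition on the smoothing samples. If $L>0$ and $N\ge CL(n/\varepsilon)^5$, then RED satisfies*
$$\mathrm{TV}(\mathrm{Law}(\hat g),p)\le\Pr(\Lambda>L)+\varepsilon .$$

We prove this in §A.3 by a martingale variance bound. For multiscale energies, $\log\Lambda$ is in turn controlled by the barrier.

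**Theorem 4.2 (Optimality).** *For a multiscale energy under $\mathbb P$, RED has error at most*
$$\mathbb P\big(\Delta>\log N-C\ell-Cn/\sqrt M\big)+\varepsilon .$$
*In particular, with $M=n^2$ and $Q=(n^3+1)N$ queries, its error is at most*
$$\mathbb P(\Delta>\log Q-C\ell)+\varepsilon .$$

The proof is in §A.4. Together with Theorem 3.1, it shows that RED matches the error of any algorithm to within $2\varepsilon$, using at most $(n/\varepsilon)^C$ times as many queries. Even a constant $M$ loses only $C/\sqrt M$ in the exponent per scale.

### 4.3 Landscapes without signal

An energy need not be a correct likelihood. We also treat the opposite extreme, in which the layers are drawn from $\mathbb P_0$ and the target is still $p\propto\pi e^{-E}$. Suppose the layers are Gaussian fields with variances $\sigma_k^2$. Any fixed inverse temperature can be absorbed into the $\sigma_k$ and $K$.

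Let $\hat\sigma_k^2$ be the slopes of the least concave majorant of $k\mapsto\sum_{j\le k}\sigma_j^2$. Define
$$\theta_k=\min\{1,\sqrt{2a}/\hat\sigma_k\},\qquad x_k=\sum_{j\le k}\Big(a-\frac{\theta_j^2\sigma_j^2}{2}\Big),\qquad \Delta_0=\max_{0\le k\le j\le n}(x_k-x_j).$$

**Theorem 4.3 (Exponent at every temperature).** *For a Gaussian multiscale energy, with error averaged under $\mathbb P_0$:*

1. *Every algorithm with $Q\le\exp(\Delta_0-Cn^{7/8})$ has error at least $1-C/n$.*
2. *RED with $M=n^2$ and $N\ge\exp(\Delta_0+Cn^{7/8})$ has error at most $C/n$.*

The proof, in §A.5, compares the landscape with an inversion problem whose layers are rescaled by $\theta_k$. RED itself never uses these numbers.

## 5 Examples

### 5.1 Templates and neural energies

Let the reference data consist of $n$ independent channels of white noise on $G$, with respect to left Haar measure. Fix a smooth nonnegative bump $\psi$ supported in the open ball of radius $1/2$ in $\mathfrak g$. Define $\psi_k(\exp v)\propto\psi(v/r_k)$, with unit $L^2$ norm. For uniformly bounded $\sigma_k$, put
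$$E_k(g)=\sigma_k^2/2-\sigma_k\langle\tilde{\mathbf x}_k,\,g\cdot\psi_k\rangle . \tag{3}$$
Under $\mathbb P$, the observation is the transformed template $(\sigma_k\psi_k)_k$ plus white noise, and $E_k(g^*)\sim\mathcal N(-\sigma_k^2/2,\sigma_k^2)$.

Here (A1) is immediate and (A2) follows from disjoint supports. Derivatives of order $q$ have variance $O(r_k^{-2q})$, so Sobolev embedding and Gaussian concentration give (A3). The assumptions also hold, after normalization, if each layer applies a fixed Lipschitz $C^1$ neural network to finitely many such filter responses.

For translations of a torus, the law of $(g^*,E)$ depends on a template only through its power spectrum. The results therefore cover every single-channel image with spectrum $\sum_k\sigma_k^2|\hat\psi_k|^2$, whatever its phases. In dimension two, constant $\sigma_k$ gives, within constant factors and up to a cutoff, the inverse-square spectrum associated with natural images (Ruderman and Bialek, 1994).

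### 5.2 Scale-invariant energies

**Corollary 5.1.** *Suppose the energy is multiscale and the $\mathbb P_0$-law of $E_k(g)$ is independent of $k$, $g$ and $n$. Let $I=-\mathbb E E_k(g^*)$. Under $\mathbb P$, with constants also depending on this law:*

1. *If $I\ne a$, RED reaches error $\varepsilon$ with $(n/\varepsilon)^{O(1)}$ queries.*
2. *If $I=a$, the optimal number of queries for each fixed error $\varepsilon$ is $\exp(\Theta(\sqrt n))$.*

The order of the scales matters. In (3), let $\sigma_k^2/2$ equal $I_1<a$ on the first half of the scales and $I_2>a$ on the second. Then
$$\Delta=\tfrac n2\min\{a-I_1,\,I_2-a\}+O_{\mathbb P}(\sqrt n),$$
so the cost is exponential. Exchanging the halves preserves the total signal strength and makes the cost polynomial.

### 5.3 Comparison with local methods

**Proposition 5.2.** *Take (3) under $\mathbb P$ with $\sigma_k=\sigma>0$, and let constants depend on $\sigma$.*

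1. *Suppose a method draws $Q$ starting points independently of $g^*$ and the layers, and returns a point within $r_j$ of one of them, where $j\le n$. Its error is at least $1-CQe^{-cj}$.*
2. *At stationarity, a symmetric Metropolis proposal $g\mapsto gw$, with $w$ independent of the state and energy and $\rho(e,w)>r_k$, has average acceptance probability at most $e^{-\sigma^2(n-k)/4}$.*

The first part covers best-of-$Q$ selection. It also shows that restarted gradient or Langevin methods with steps shorter than $2^{-3n/4}$ need $e^{\Omega(n)}$ steps in total. The second part shows that longer blind proposals are rarely accepted. Proofs for this section are in §A.6.

## 6 Conclusion

For well-specified multiscale energies, the information barrier determines the query cost of transformation inversion up to polylogarithmic factors in the resolution. A single diffusion sampler attains this cost, and also attains the optimal exponent on Gaussian multiscale landscapes without signal.

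Optimality relies on (A1)–(A3), which a trained network need not satisfy. For such a network only Proposition 4.1 applies. We have not optimized the polynomial factors or run experiments, and we prove no lower bound specific to TIED. Dependent layers and unbounded priors remain open.

## A Proofs

The factor $e^{C\ell}$ absorbs constants and powers of $n/\varepsilon$. We merge a bounded number of exceptional events by rescaling $\varepsilon$, and count an algorithm's output as one extra query.

Set $B_0=B(e,R+4)$, $B_k=B(g^*,8r_k)$ for $1\le k\le n$, and $B_{n+1}=\emptyset$. These sets are nested and $m(B_k)\le Cr_k^d$.

Maximal separated sets give the following covering facts. The set $B_0$ is covered by at most $Cr_k^{-d}$ closed balls of radius $r_k/2$, called *$k$-cells*, such that each ball of radius $r_k$ meets at most $C$ of them. For $j\ge k$, each $k$-cell is covered by $C2^{d(j-k)}$ balls of radius $r_j$.

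### A.1 Two lemmas

**Lemma A.1 (Mass near the true transformation).** *With $\mathbb P$-probability at least $1-\varepsilon$, for all $0\le i\le k\le n$:*

- (a) $|S_k(g)-S_k(g^*)|\le C\ell$ for $g\in B_k$;
- (b) $Z_k:=\int\pi e^{-S_k}\ge e^{-X_i-C\ell}$;
- (c) $\int_{B_k}\pi e^{-E}\le e^{C\ell}\max_{j\ge k}e^{-X_j}$.

*Proof.* (a) By (1) and (A3), $\mathbb Ee^{V_j(g^*)}\le K$. Hence $\max_jV_j(g^*)\le C\ell$ outside an event of probability $\varepsilon$. For $j\le k$ and $g\in B_k$, integration along a minimizing geodesic gives
$$|E_j(g)-E_j(g^*)|\le8\cdot2^{j-k}V_j(g^*).$$
Sum over $j$.

(b) For an $i$-cell $J$, let $\mathcal M(J)=\int_J\pi e^{-(S_k-S_i)}$. Integrating out the other layers in (1) gives
$$\mathbb P\big(g^*\in J,\ \mathcal M(J)\le\delta r_i^d\big)=\mathbb E_0\big[\mathcal M(J)\mathbf 1\{\mathcal M(J)\le\delta r_i^d\}\big]\le\delta r_i^d .$$
Take $\delta=\varepsilon/(Cn^2)$ and sum over $J,i,k$. Outside the resulting event, a cell containing $g^*$ has $\mathcal M(J)>\delta r_i^d$. Part (a) then gives $Z_k\ge e^{-S_i(g^*)-C\ell}\delta r_i^d$, as required.

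(c) For $g\notin B_{j+1}$, (A1) and (A2) give
$$\mathbb E\big[e^{S_j(g^*)-E(g)}\mid g^*\big]=\prod_{i\le j}\mathbb E_0e^{-E_i(g)}\prod_{i>j}\mathbb E_0e^{-E_i(g^*)-E_i(g)}=1 .$$
Thus $e^{X_j}\int_{B_j\setminus B_{j+1}}\pi e^{-E}$ has mean at most $C$. Apply Markov's inequality for each $j$ and sum over $j\ge k$. ∎

Fix $0\le k<j\le n$ and $t\in\mathbb R$. Call a point $g$ *deep* if $X_k(g)-X_j(g)>t$.

**Lemma A.2 (Deep points).**

- (a) *Under $\mathbb P_0$, a given $k$-cell contains a deep point with probability at most $Ce^{-t}$.*
- (b) *Under $\mathbb P_0$, a $Q$-query algorithm outputs a deep point of $B_0$ with probability at most $CQe^{-t}$. Under $\mathbb P$, the same bound holds for deep points of $B_0\setminus B(g^*,2r_k)$.*

*Proof.* (a) For any $y$,
$$\mathbb E_0\sup_{B(y,r_j)}e^{-(S_j-S_k)}\le\prod_{i=k+1}^j\mathbb E_0e^{-E_i(y)+2^{i-j}V_i(y)}\le\prod_{i=k+1}^jK^{2^{i-j}}\le K^2. \tag{4}$$
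The middle step is Jensen's inequality under the probability law $e^{-E_i(y)}\mathbb P_0$. A deep point has $e^{-(S_j-S_k)}>e^t2^{d(j-k)}$. Cover the cell by balls of radius $r_j$ and apply Markov's inequality.

(b) For a $k$-cell $J$, let $O_J=\{g:\rho(g,J)>r_k\}$. Let $T_J$ be the event that some query lies outside $O_J$, and $D_J$ the event that $J$ contains a deep point.

Run the algorithm until it first chooses a point outside $O_J$. This shows that $T_J$ is determined by its random seed, the first $k$ layers, and the remaining layers on $O_J$. The event $D_J$ depends only on the remaining layers on $J$. By (A1) and (A2), it is independent of all that information under $\mathbb P_0$. Therefore
$$\mathbb P_0(T_J\cap D_J)\le Ce^{-t}\,\mathbb P_0(T_J).$$
Since $\sum_J\mathbf 1_{T_J}\le CQ$, the first claim follows.

If $g^*\in O_J$, the density $e^{-E(g^*)}$ is determined by the same information as $T_J$. The displayed inequality then also holds under $\mathbb P(\cdot\mid g^*)$. Every cell containing a point outside $B(g^*,2r_k)$ has $g^*\in O_J$, which proves the second claim. ∎

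### A.2 Proof of Theorem 3.1

Let $T_k$ be the event that some query lies in $B(g^*,2r_k)$, and let
$$W_k=\{e^{-S_k(g^*)}/Z_k\le\delta r_k^{-d}\}.$$
We first show
$$\mathbb P(T_k\cap W_k)\le CQ\delta . \tag{5}$$

Given $g^*$, this event is determined by the seed, the first $k$ layers, and the remaining layers outside $B(g^*,2r_k)$. By (A2), its probability is unchanged if those remaining layers are drawn from $\mathbb P_0$. After this change, the density of $g^*$ given all layers and the seed is $\pi e^{-S_k}/Z_k$, and the queries are fixed. On $W_k$ this density is at most $K\delta r_k^{-d}$. The balls of radius $2r_k$ around the queries cover at most $CQr_k^d$ of the volume of $B(e,R)$. This proves (5).

Now let $t>0$, and suppose $\hat g\in B(e,R)$ has $\Delta(\hat g)>t$. Choose $i<k<j$ witnessing this in (2).

*Case 1: $\rho(\hat g,g^*)>2r_k$.* Lemma A.2(b), summed over $k$ and $j$, bounds the probability by $Cn^2Qe^{-t}$.

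*Case 2: $\rho(\hat g,g^*)\le2r_k$.* On the event of Lemma A.1, part (a) gives $X_k-X_i>t-C\ell$. Part (b) gives
$$e^{-S_k(g^*)}/Z_k\le r_k^{-d}e^{X_i-X_k+C\ell}\le r_k^{-d}e^{C\ell-t}.$$
So $T_k\cap W_k$ occurs with $\delta=e^{C\ell-t}$.

Take $t=\log Q+C\ell$ with a sufficiently large constant, and let $A=\{g\in B(e,R):\Delta(g)>t\}$. The two cases give $\mathbb P(\hat g\in A)\le\varepsilon$. The set $A$ is determined by the layers, and $p$ is the posterior of $g^*$, so $\mathbb E\,p(A)=\mathbb P(\Delta>t)$. This proves the error bound.

Finally, if $\Delta>t$ and $\rho(\hat g,g^*)\le r_n$, then some $i<k$ has $X_k-X_i>t$, and $T_k$ occurs. The computation in Case 2 bounds the probability of this by $\varepsilon$. ∎

### A.3 Proof of Proposition 4.1

**Unbiasedness.** The free chain moves a total distance less than $2$, so $p(y_n)>0$ is possible only from starting points in $D$. Right invariance of $m$ gives, for nonnegative $\varphi$,
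$$\mathbb E\varphi(g_0,\dots,g_n)=\mathbb E\big[p(y_n)\varphi(y_0,\dots,y_n)\big]. \tag{6}$$
In RED, the expected total weight of the children of particle $i$ is $\omega^i$. By induction, the weighted sum of any nonnegative function of the ancestral paths has the same mean as that function of the free chain.

**Rank estimates.** For $0\le s\le dn+1$, let $A_s=\{F_k\le2^s\tau\}$. The last of these sets is all of $G$. Each is a lower set for the ordering by $h_k$, and $\Pr(y_k\in A_s)\le2^s\tau$.

Put $\lambda=n(dn+2)/\varepsilon$. Let $\mathcal E_k$ be the event that the particle weight in $A_s$ at level $k$ is at most $\lambda2^s\tau$ for every $s$. By Markov's inequality, all the $\mathcal E_k$ hold with probability at least $1-\varepsilon$. Choosing the least $s$ with $y^i\in A_s$ shows that, on $\mathcal E_k$,
$$\hat F^i\le3\lambda F_k(y^i).$$
Sorting the particles and comparing the sum defining $H$ with $\int dx/x$ gives, on the same event,
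$$H\le\log(\max_i\hat F^i/\tau)\le\bar H:=\log(6\lambda/\tau).$$

**Variance.** Fix a Borel set $A$. Regard $\Lambda$ as a function of a path, and define
$$u_k=\mathbb E\big[p(y_n)\mathbf 1\{y_n\in A,\ \Lambda(y)\le L\}\mid y_0,\dots,y_k\big].$$
We have $u_k\le p_k(y_k)$. Also, $u_k$ vanishes if a term of $\Lambda$ determined by $y_0,\dots,y_k$ exceeds $L$. Hence
$$u_0\le L,\qquad F_k(y_k)\,u_{k+1}\le L .$$

Let $U_k$ be the weighted sum of $u_k$ over the particles at level $k$. This is a martingale. By (6), its mean is $u(A)=\Pr(g_n\in A,\Lambda\le L)\le1$. We have $\operatorname{Var}U_0\le L/N$. The children are conditionally independent, so on $\mathcal E_k$,
$$\operatorname{Var}(U_{k+1}\mid\text{past})\le\frac HN\sum_i\omega^i\hat F^i\,\mathbb E[u_{k+1}^2\mid\text{parent }i]\le\frac{3\bar H\lambda L}{N}U_k .$$
It follows that
$$U_0-u(A)+\sum_k\mathbf 1_{\mathcal E_k}(U_{k+1}-U_k)$$
has mean zero and variance at most $(1+3n\bar H\lambda)L/N\le\varepsilon^3$. Chebyshev's inequality gives $|U_n-u(A)|\le\varepsilon$ with probability at least $1-2\varepsilon$.

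**Normalization.** Let $\beta=\Pr(\Lambda>L)$. Let $\hat\beta$ be the sum of $\omega^ip(y^i)$ over final particles whose paths have $\Lambda>L$. Then $\mathbb E\hat\beta=\beta$.

Apply the preceding estimate to $A$ and to $G$. Outside an event of probability $4\varepsilon$, the conditional probability of returning a point in $A$ is at least
$$\frac{(u(A)-\varepsilon)_+}{1-\beta+\varepsilon+\hat\beta}.$$
This fraction is always at most one, and it is convex in $\hat\beta$. Jensen's inequality gives
$$\Pr(\hat g\in A)\ge\frac{(u(A)-\varepsilon)_+}{1+\varepsilon}-4\varepsilon\ge p(A)-\beta-6\varepsilon .$$
Take the supremum over $A$ of the deficit and rescale $\varepsilon$. ∎

### A.4 Proof of Theorem 4.2

Given the layers, $g^*$ has law $p$. We may therefore start the forward process at $g_n=g^*$, and then $\rho(g_k,g^*)\le2r_k$. Put $\ell'=\ell+n/\sqrt M$. By Proposition 4.1, it suffices to prove $\log\Lambda\le\Delta+C\ell'$ with probability at least $1-\varepsilon$.

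**Step 1: smoothing removes the fine layers.** For $j>k$, let $c_{kj}$ be the fraction of ordered pairs $(l,l')$ with $\rho(w_{k,l},w_{k,l'})\le r_j$. A pair with $l\ne l'$ has this property with probability at most $C2^{-d(j-k)}$. Outside an event of probability $\varepsilon$, Markov's inequality gives
$$c_{kj}\le M^{-1}+\min\{1,\ Cn^2\varepsilon^{-1}2^{-d(j-k)}\}$$
for all $k<j$. Consequently
$$\sum_{j>k}\sqrt{c_{kj}}\le C\ell' . \tag{7}$$
Condition on smoothing samples satisfying (7).

Fix $k$ and write $\bar E_j(g)=M^{-1}\sum_lE_j(gw_{k,l})$. For $j>k$, the variable $Y_j(g)=\bar E_j(g)-\mu_j$ satisfies $\mathbb E_0Y_j(g)^2\le Cc_{kj}$ by (A2). It also satisfies $\mathbb E_0e^{4|Y_j(g)|}\le C$ by (A3) and convexity. Hölder's inequality with exponents $4,2,4$ gives
$$\mathbb E[e^{\pm Y_j(g)}\mid g^*]\le1+\mathbb E_0\big[e^{-E_j(g^*)}|Y_j(g)|e^{|Y_j(g)|}\big]\le1+C\sqrt{c_{kj}} . \tag{8}$$

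**Step 2: the rank of $g_k$.** Set
$$\bar h=h_k-\sum_{j>k}\mu_j=\sum_{j\le k}\bar E_j+\sum_{j>k}Y_j .$$
All points $g_kw_{k,l}$ lie in $B_k$, and $g_k$ is independent of the layers given $g^*$. Lemma A.1(a), (7), (8) and Markov's inequality give
$$\bar h(g_k)\le S_k(g^*)+C\ell'$$
for all $k$, outside an event of probability $C\varepsilon$.

Partition $B_0$ into the shells $B_i\setminus B_{i+1}$ for $i<k$, and the last shell $B_k$. For $g$ in shell $i$,
$$\mathbb E\big[e^{S_i(g^*)-\bar h(g)}\mid g^*\big]\le e^{C\ell'} .$$
To see this, factor the expectation over layers.

- For $j\le i$, the tilt cancels, and $\mathbb E_0e^{-\bar E_j(g)}\le1$ by convexity.
- For $i<j\le k$, all points $gw_{k,l}$ are more than $r_j$ from $g^*$. The tilt is independent of $\bar E_j(g)$, so the same bound holds.
- For $j>k$, use (7) and (8).

Integrating over each shell and applying Markov's inequality gives
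$$\int_{B_0}e^{-\bar h}\le e^{C\ell'}\max_{i\le k}e^{-X_i}$$
for all $k$, outside an event of probability $\varepsilon$. The free chain stays in $B_0$ and has density at most one. Hence
$$F_k(g_k)\le\tau+e^{\bar h(g_k)}\int_{B_0}e^{-\bar h}\le r_k^d\exp\Big(X_k-\min_{i\le k}X_i+C\ell'\Big). \tag{9}$$

**Step 3: the noisy density.** For $k<n$, the product $\xi_k\cdots\xi_{n-1}$ is supported in $B(e,2r_k)$ and has density at most $Cr_k^{-d}$. The modular function is bounded on $B_0$, so
$$p_k(g)\le Cr_k^{-d}\,p(B(g,2r_k)). \tag{10}$$
In particular $p_0\le C$, and $p_{k+1}(g_{k+1})\le Cr_k^{-d}p(B_k)$ when $k+1<n$. At the last level, $p_n(g^*)\le Kr_n^{-d}e^{-X_n}/Z$. Parts (b) and (c) of Lemma A.1 now give, for every $k<n$,
$$p_{k+1}(g_{k+1})\le r_k^{-d}\exp\Big(\min_iX_i-\min_{j\ge k}X_j+C\ell\Big). \tag{11}$$

The global minimum of $X$ is the smaller of its minima to the left and right of $k$. Multiplying (9) and (11) therefore yields
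$$\log\big(F_k(g_k)p_{k+1}(g_{k+1})\big)\le X_k-\max\Big\{\min_{i\le k}X_i,\ \min_{j\ge k}X_j\Big\}+C\ell'\le\Delta+C\ell' .$$
This completes the proof. ∎

### A.5 Proof of Theorem 4.3

We use Gaussian concentration (Ledoux, 2001) in the following form. If a continuous Gaussian field on a compact set has pointwise variance at most $v$, a functional that is $1$-Lipschitz in the supremum norm differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2v)}$.

**Step 1: rescaled layers.** By (A3), $\sigma_k\le C$. Hence
$$c\le\theta_1\le\dots\le\theta_n\le\theta_{n+1}:=1 .$$
Put $b_k=\theta_k^{-1}-\theta_{k+1}^{-1}\ge0$, so that $\sum_kb_k\le C$.

On each linear piece of the concave majorant, $\theta_k$ is constant and $x_k$ stays at or above its initial value. On pieces with $\theta_k<1$, which come first, it returns to that value at the end. Thus
$$x_k\ge0,\qquad b_kx_k=0 . \tag{12}$$

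By (A1), $\mu_k=\sigma_k^2/2$. The layers
$$E_k'=\theta_k(E_k-\mu_k)+\theta_k^2\sigma_k^2/2$$
satisfy (A1)–(A3) with a larger $K$. We use primes for their associated quantities, including the law $\mathbb P'$ from (1). Under $\mathbb P'$, the process $X_k'(g^*)-x_k$ is a centered Gaussian walk with total variance at most $Cn$.

Summation by parts gives
$$S_k=\theta_{k+1}^{-1}X_k'+\sum_{j\le k}b_jX_j'+\text{a deterministic constant}, \tag{13}$$
as functions on $G$. With $W=\sum_jb_jX_j'$, we can therefore write $p=\pi e^{-S_n'-W}/\tilde Z$.

**Step 2: the normalizing constant.** By (12), Kolmogorov's inequality and Lemma A.1(c) at $k=0$, the bounds $W(g^*)\le C\sqrt n$ and $Z'\le e^{C\sqrt n}$ hold together with $\mathbb P'$-probability at least $0.8$. Let
$$Z''=\int\pi e^{-S_n'}\mathbf 1\{W\le C\sqrt n\}.$$
Then
$$\mathbb P'\big(W(g^*)\le C\sqrt n,\ Z''\le0.1\big)=\mathbb E_0[Z''\mathbf 1\{Z''\le0.1\}]\le0.1 .$$
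So, with $\mathbb P'$-probability at least $0.7$, both $Z'\le e^{C\sqrt n}$ and $\tilde Z\ge e^{-C\sqrt n}$ hold.

The density of the layers under $\mathbb P'$ relative to $\mathbb P_0$ is $Z'$. Hence
$$\mathbb P_0(\log\tilde Z\ge-C\sqrt n)\ge e^{-C\sqrt n}.$$
The functional $\log\tilde Z$ is $1$-Lipschitz in $E$, whose variance is at most $Cn$. Concentration forces $\mathbb E_0\log\tilde Z\ge-Cn^{3/4}$.

Apply concentration again, together with Lemma A.2(a) at level $0$ and Markov's inequality. We obtain an event $\mathcal G$ of $\mathbb P_0$-probability at least $1-C/n$ on which, for all $k$,
$$\tilde Z\ge e^{-Cn^{3/4}},\qquad \inf_{B_0}X_k'\ge-C\log n,\qquad \int_{B_0}e^{-S_k'}\le Cn^2 . \tag{14}$$

**Step 3: transfer.** On $\mathcal G$ we have $p\le e^{Cn^{3/4}}\pi e^{-S_n'}$. Let $\bar{\mathbb P}$ draw the layers from $\mathbb P_0$ and then draw $g^*\sim p$. For every event $\mathcal A$,
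$$\bar{\mathbb P}(\mathcal G\cap\mathcal A)\le e^{Cn^{3/4}}\,\mathbb P'(\mathcal A).$$
Apply Lemma A.1 to the primed layers with $\varepsilon=n^{-1}e^{-Cn^{3/4}}$, and use Gaussian tails for the walk. Let $u$ be a sufficiently large multiple of $n^{7/8}$. With $\bar{\mathbb P}$-probability at least $1-C/n$, the event $\mathcal G$ holds and, for all $k$,
$$\sup_{B_k}|X_k'-x_k|\le u,\qquad p(B_k)\le e^u\max_{j\ge k}e^{-x_j},\qquad p(g^*)\le e^ur_n^{-d}e^{-x_n}. \tag{15}$$

**Step 4: lower bound.** There is nothing to prove if $\Delta_0=0$. Otherwise choose $k<j$ attaining $\Delta_0$. By (15), the set
$$\{g\in B_0:X_k'(g)-X_j'(g)>\Delta_0-3u\}$$
has expected $p$-mass at least $1-C/n$. Queries to the original and primed layers are equivalent. By Lemma A.2(b), an algorithm reaches this set with probability at most $CQe^{3u-\Delta_0}$. This proves part 1.

**Step 5: upper bound.** Start the forward process at $g^*$. Condition on (7), with $M=n^2$ and $\varepsilon=1/n$. At each point,
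$$h_k-S_k-\sum_{j>k}\mu_j$$
is a centered Gaussian variable with variance at most
$$C\sum_{j\le k}4^{j-k}+C\sum_{j>k}c_{kj}\le C\log n .$$
Let $\mathcal B_k\subset B_0$ be the set where its absolute value exceeds $n^{3/4}$. Then $\mathbb E_0m(\mathcal B_k)\le Ce^{-cn^{3/2}/\log n}$. Outside an event of probability $C/n$, all these sets have measure at most $r_n^{2d}$. By (10), we may also assume $g_k\notin\mathcal B_k$ for all $k<n$.

Suppose $g\in B_0\setminus\mathcal B_k$ and $h_k(g)\le h_k(g_k)$. Then $S_k(g)\le S_k(g_k)+2n^{3/4}$. For $j\le k$, (14) gives $X_j'(g)\ge-C\log n$, while (15) gives $X_j'(g_k)\le x_j+u$. Substituting in (13) and using (12), we obtain
$$X_k'(g)\le x_k+Cu .$$
The integral bound in (14) controls the volume of such points. Since $x_k\ge0$, it follows that
$$F_k(g_k)\le r_k^de^{x_k+Cu}.$$
Meanwhile, (10) and (15) give
$$p_{k+1}(g_{k+1})\le r_k^{-d}e^{Cu}\max_{j\ge k}e^{-x_j}.$$
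Thus $\log\Lambda\le\Delta_0+Cu$ with probability at least $1-C/n$. Proposition 4.1 with $\varepsilon=1/n$ proves part 2. ∎

### A.6 Proofs for Section 5

*Proof of Corollary 5.1.* Under $\mathbb P$, the process $X_k$ is a random walk with drift $a-I$. Its increments have exponential moments near zero by (A3).

If $I<a$, choose $c>0$ with $\mathbb Ee^{-cX_1}\le1$. Then $\mathbb P(X_k-X_j>t)\le e^{-ct}$ for $k\le j$. If $I>a$, the same argument bounds $X_k-X_i$ for $i\le k$. In either case,
$$\mathbb P(\Delta>t)\le(n+1)^2e^{-ct},$$
and Theorem 4.2 applies.

If $I=a$, the increment variance $v$ is positive, since a constant layer would vanish by (A1). The functional (2) is $2$-Lipschitz in the supremum norm. By Donsker's theorem, $\Delta/\sqrt{vn}$ converges in law to the corresponding functional of Brownian motion on $[0,1]$. That limit is almost surely positive and finite. Theorems 3.1 and 4.2 give the claim. ∎

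For the two-slope example, the Lipschitz property and Kolmogorov's inequality give the stated value of $\Delta$. After the halves are exchanged, the exponential estimate above bounds every rise within the first half and every fall within the second by $C\ell$, with probability at least $1-\varepsilon$. Hence $\Delta\le C\ell$, with $C$ depending on $I_1$ and $I_2$.

*Proof of Proposition 5.2.* For part 1, put $k=\lfloor j/2\rfloor$ and
$$A=\{g:S_j(g)-S_k(g)\le-\sigma^2(j-k)/4\}.$$
A Gaussian tail bound gives $\mathbb E\,p(A)=\mathbb P(g^*\in A)\ge1-e^{-cj}$.

A starting point lies within $2r_k$ of $g^*$ with probability at most $Cr_k^d$. Otherwise, the layers above $k$ on its $r_j$-ball have their reference law. By (4), that ball meets $A$ with probability at most $K^2e^{-\sigma^2(j-k)/4}$. Sum over the starting points.

For part 2, take the stationary state to be $g^*$ and condition on $w$. Using $\min\{1,z\}\le\sqrt z$, the average acceptance probability is at most
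$$\int\sqrt{\pi(g)\pi(gw)}\ \prod_j\mathbb E_0e^{-(E_j(g)+E_j(gw))/2}\,m(dg).$$
Each factor is at most one by Cauchy–Schwarz. For $j>k$, it equals $e^{-\sigma^2/4}$ by (A2). Finally, $\int\sqrt{\pi(g)\pi(gw)}\,m(dg)\le1$ by Cauchy–Schwarz and right invariance. ∎
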